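# Stagewise Weak Conjugate Gradient Pursuit Without a Stopping Rule: A Sharp Quadratic Threshold for Support Recovery in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Orthogonal Matching Pursuit finds the support of a $K$-sparse vector in $\mathbb R^N$ from $O(K\ln N)$ Gaussian measurements. For its fast substitute, Stagewise Weak Conjugate Gradient Pursuit, the corresponding guarantee covers only a bounded number of iterations. We show that this restriction cannot be removed, and we determine how many measurements are needed without it.

Let the matrix and the non-zero coefficients be independent and Gaussian, fix the weakness parameter $\alpha$, and run the algorithm in exact arithmetic for as long as the residual is non-zero. As $K\to\infty$, with $M\ge600\alpha^{-2}K\ln K$ measurements and $\ln N=o(K)$, the probability that only correct atoms are selected jumps from zero to one at $M=2K^2/(\pi\alpha^2)$. Thus a single random signal attains the worst-case bound given by the exact recovery condition. The cause is the search direction that the algorithm retains when it adds atoms. If this direction is discarded, $O(\alpha^{-2}K\ln N)$ measurements suffice. Our lower bound concerns the selected atoms. It does not assert that the coefficient estimates have a wrong limit.

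**Index Terms**—Gradient Pursuit, Stagewise Selection, Conjugate Gradients, Support Recovery, Phase Transition, Compressed Sensing.

## I. INTRODUCTION

Let $x=\Phi y$, where $\Phi\in\mathbb R^{M\times N}$ and $y$ has an unknown support $S$ of size $K$. Orthogonal Matching Pursuit (OMP) searches for $S$ by alternating a greedy selection with a least squares fit. Blumensath and Davies replaced the fit by a single conjugate gradient step [1], and then allowed several atoms to be selected at once [2], [3]. The resulting Stagewise Weak Conjugate Gradient Pursuit (SWCGP) needs two matrix-vector products per iteration. Its distinctive feature is that the conjugate gradient recursion is not restarted when atoms are added.

The theory in [2] asks whether this cheaper method keeps the guarantees of OMP. It gives two conditions under which only atoms of $S$ are selected.

The first is the exact recovery condition (ERC) of Tropp [4], see also [5]. It applies to all iterations, but for Gaussian matrices it requires order $K^2$ measurements. The restricted isometry condition of Hernández and Vera [6] for related stagewise methods, with a constant of order $K^{-1/2}$, is of the same kind.

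The second follows Tropp and Gilbert [7] and needs only order $K\ln N$ measurements, but its failure probability grows with the number of iterations. This does not matter for OMP, which stops after $K$ correct selections (see [8] for refined constants). SWCGP need not stop, and so the two results leave a gap between $K\ln N$ and $K^2$.

We close this gap at its upper end, with the exact constant. For Gaussian matrices and coefficients, a fixed weakness parameter $\alpha$, $M\ge600\alpha^{-2}K\ln K$ and $\ln N=o(K)$, the threshold for an unlimited run in exact arithmetic is

$$M^*=\frac{2K^2}{\pi\alpha^2}.\tag{1}$$

Superlinear measurement requirements are familiar when the data may be chosen after the matrix [9], [10]. Here the signal is random and independent of the matrix, and the algorithm itself produces a worst-case residual.

The proof rests on a description of the directions that the gradient takes. For steepest descent, Akaike [11] showed that they approach a cycle of length two. For restarted conjugate gradients the corresponding question is Forsythe's problem, see [12]. For conjugate gradients started from an inherited direction, Crowder and Wolfe [13] and Powell [14] showed that finite termination can be lost and that convergence is then only linear. We show that in SWCGP the limit directions generically fill an explicit region of the sphere. In the Gaussian model, this region is large enough to approximate a prescribed sign vector in every coordinate.

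The recursion belongs to the family of integrable maps studied by Moser and Veselov [15] and Ragnisco [16], and we linearise it by the classical finite-gap method [17]. That method is not new. The work here is to exclude resonances along actual runs of the pursuit, to estimate the size of the region that is filled, and to deduce (1).

### A. Paper Overview

Section II defines the algorithm and describes its limit directions. Section III shows that the ERC bound is attained, derives the threshold, and shows that restarting removes the obstruction. The longer proofs are in the appendices.

### B. Notation

The columns of $\Phi$ are $\phi_i$, and $\Phi_\Gamma$ is the sub-matrix indexed by $\Gamma$. The pseudo-inverse is marked by $\dagger$. Subscripts $n$ count iterations, $g(i)$ is an entry of $g$, and $\|\cdot\|$ is the Euclidean or operator norm.

We put $A=\Phi_S^T\Phi_S=\Psi\operatorname{diag}(\lambda_1,\dots,\lambda_K)\Psi^T$, with $\Psi$ orthogonal and $0<\lambda_1\le\dots\le\lambda_K$. The eigenvector coordinates of $q$ are $\tilde q=\Psi^Tq$, and $\chi_A(z)=\prod_i(z-\lambda_i)$. The letter $C$ denotes absolute constants. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$, and $o_P(1)$ denotes a quantity tending to zero in probability.

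## II. STAGEWISE WEAK CONJUGATE GRADIENT PURSUIT

### A. The Algorithm

Fix $0<\alpha\le1$ and start from $\hat y_0=0$, $r_0=x$, $\Gamma_0=\emptyset$. While $r_{n-1}\ne0$, iteration $n$ is as follows [2].

1) Compute $c_n=\Phi^Tr_{n-1}$ and set $\Gamma_n=\Gamma_{n-1}\cup\{i:|c_n(i)|\ge\alpha\|c_n\|_\infty\}$.
2) Let $g_n$ equal $c_n$ on $\Gamma_n$ and zero elsewhere. Put $d_1=g_1$ and, for $n\ge2$,
$$d_n=g_n+\omega_nd_{n-1},\qquad \omega_n=-\frac{\langle\Phi g_n,\Phi d_{n-1}\rangle}{\|\Phi d_{n-1}\|^2}.$$
3) Set $\hat y_n=\hat y_{n-1}+\mu_nd_n$ and $r_n=x-\Phi\hat y_n$, where $\mu_n$ minimises $\|r_n\|$.

The line search gives

$$\langle g_n,d_{n-1}\rangle=0,\qquad \mu_n=\|g_n\|^2/\|\Phi d_n\|^2.\tag{2}$$

We say that the algorithm *recovers the support* if $\bigcup_n\Gamma_n=S$.

The *oracle run* is the algorithm applied with the dictionary $\Phi_S$. Its coefficient vectors lie in $\mathbb R^K$ and depend only on $A$ and $y_S$, which we then write as $y$. An index of maximal correlation is always selected, so the true run agrees with the oracle run until it selects a wrong atom.

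Since $\|\Phi d_n\|\le\|\Phi g_n\|$, an oracle step reduces $\|r\|^2$ by at least $\|g_n\|^2/\lambda_K$. Also $\|g_n\|^2\ge\|c_n\|_\infty^2\ge\lambda_1\|r_{n-1}\|^2/K$. Hence, as in [2],

$$\|r_n\|^2\le\Big(1-\frac{\lambda_1}{K\lambda_K}\Big)\|r_{n-1}\|^2.\tag{3}$$

The oracle run therefore converges to $y$, and there is a first iteration $n_0$ with $\Gamma_{n_0}=S$. The rest of this section concerns the oracle run.

### B. A Conserved Spectrum

For $n\ge n_0$ with $g_n\neq0$, define

$$s_n=\frac{d_n}{\|g_n\|^2},\qquad t_n=\frac1{\langle s_n,As_n\rangle},\qquad B_n=I-2s_ng_n^T,\qquad L_n=B_n^TAB_n.$$

**Lemma 1:** The eigenvalues $\nu_1\le\dots\le\nu_K$ of $L_n$ do not depend on $n$. They equal those of $A$ if the run terminates. Moreover,

$$L_n=A+\frac2{t_n}\big(g_ng_{n+1}^T+g_{n+1}g_n^T\big)\tag{4}$$

has the same trace and determinant as $A$, and it is orthogonally similar to $W_n^TAW_n$, where

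$$W_n=I+2(d_n-g_n)g_n^T/\|g_n\|^2.\tag{5}$$

*Proof:* Conjugacy gives $\langle g_n,Ad_n\rangle=\langle d_n,Ad_n\rangle$. By (2), it follows that $g_{n+1}\perp g_n$, and then that $\omega_{n+1}=\|g_{n+1}\|^2/\|g_n\|^2$. Thus

$$g_{n+1}=g_n-t_nAs_n,\qquad s_{n+1}=s_n+g_{n+1}/\|g_{n+1}\|^2.\tag{6}$$

Expanding $L_n$ gives (4) and the equality of traces. Since $\langle g_n,s_n\rangle=1$, we have $\det B_n=-1$.

Let $H_n=I-2t_ns_ns_n^TA$ and $Q_n=I-2g_ng_n^T/\|g_n\|^2$. Then $H_n^TAH_n=A$ and $Q_n$ is orthogonal. Direct multiplication gives

$$H_nB_n=I+2s_ng_{n+1}^T,\qquad H_nB_nQ_{n+1}=B_{n+1},\qquad B_nQ_n=W_n.$$

The first identity shows that $L_n=A$ if $g_{n+1}=0$. The other two give the stated similarities. ∎

### C. Limit Directions

For $q\ne0$, let $\xi_1(q)\le\dots\le\xi_{K-1}(q)$ be the eigenvalues of the quadratic form of $A$ restricted to $q^\perp$. When the $\lambda_i$ are distinct, Cramer's rule and a residue computation give

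$$\langle q,(A-z)^{-1}q\rangle=-\|q\|^2\frac{\prod_j(z-\xi_j)}{\chi_A(z)},\qquad \tilde q(i)^2=\|q\|^2\frac{\prod_j(\lambda_i-\xi_j)}{\chi_A'(\lambda_i)}.\tag{7}$$

A unit vector is therefore determined by the $\xi_j$ and the signs of the $\tilde q(i)$. Every sequence $\xi$ that interlaces $\lambda$ occurs.

The matrix $B_n$ is the identity on $g_n^\perp$, so the $\xi_j(g_n)$ interlace both $\lambda$ and $\nu$. That is, $\xi_j(g_n)$ lies in the *gap*

$$\mathcal G_j=[\max(\lambda_j,\nu_j),\ \min(\lambda_{j+1},\nu_{j+1})].$$

The gaps separate the *bands* $\Sigma_i$, the closed intervals with ends $\lambda_i$ and $\nu_i$. Generically this is the only restriction on the gradient, apart from at most two signs.

**Theorem 1:** Let $K\ge3$ and $0<\alpha\le1$. For almost every positive definite $A$ and $y\in\mathbb R^K$ such that $n_0\ge2$, the following statements hold.

1) The $2K$ numbers $\lambda_i,\nu_i$ are distinct, $\tilde g_{n_0}$ has no zero entry, and the oracle run never terminates.
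2) Every limit point $q$ of $g_n/\|g_n\|$ satisfies $\xi_j(q)\in\mathcal G_j$ for all $j$.
3) Every unit vector $q$ with $\xi_j(q)\in\mathcal G_j$ for all $j$, and with $\tilde q(i)\tilde g_{n_0}(i)\ge0$ for $i=1$ and $i=K$, is such a limit point.

The proof is in Appendix I. If $n_0=1$, the run is the ordinary conjugate gradient method and terminates.

## III. RECOVERY ANALYSIS

In the *Gaussian model*, $S$ is fixed, the entries of $\Phi$ are $\mathcal N(0,1/M)$, the entries of $y_S$ are $\mathcal N(0,1)$, and all are independent. The parameter $\alpha\in(0,1]$ is fixed, while $M$ and $N>K$ depend on $K$.

### A. The Exact Recovery Bound Is Attained

For $r$ in the span of $\Phi_S$ we have $\langle\phi_j,r\rangle=\langle\Phi_S^\dagger\phi_j,\Phi_S^Tr\rangle$, and so

$$\frac{|\langle\phi_j,r\rangle|}{\|\Phi_S^Tr\|_\infty}\le\|\Phi_S^\dagger\phi_j\|_1.\tag{8}$$

The ERC asks that the right side be below $\alpha$ for all $j\notin S$, which excludes wrong selections [4], [2]. Equality in (8) requires $\Phi_S^Tr$ to be proportional to one particular sign vector. The oracle run comes close to this vector.

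**Theorem 2:** In the Gaussian model, let $K\to\infty$ with $M\ge600\alpha^{-2}K\ln K$. Let $v\in\{\pm1\}^K$ be independent of $(\Phi_S,y)$, and fix $\epsilon>0$. Then w.h.p. the oracle run satisfies

$$\big\|\,g_n/\|g_n\|_\infty-v\,\big\|_\infty<\epsilon$$

for infinitely many $n$.

Appendix II shows that the bands are short, and Appendix III deduces the theorem from this.

**Corollary 1:** Under the same assumptions, for any given $j\notin S$, the non-zero residuals of the oracle run satisfy

$$\sup_n\frac{|\langle\phi_j,r_n\rangle|}{\|\Phi_S^Tr_n\|_\infty}=(1+o_P(1))\,\|\Phi_S^\dagger\phi_j\|_1=(1+o_P(1))\,K\sqrt{\frac2{\pi M}}.$$

*Proof:* The vector $\zeta_j=\sqrt M A^{-1/2}\Phi_S^T\phi_j$ is standard Gaussian and independent of $(\Phi_S,y)$. We have $\sqrt M\,\Phi_S^\dagger\phi_j=A^{-1/2}\zeta_j$, so

$$\|\sqrt M\,\Phi_S^\dagger\phi_j-\zeta_j\|_1\le\sqrt K\,\|A^{-1/2}-I\|\,\|\zeta_j\|.\tag{9}$$

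The right side is $o_P(1)K$, because $K/M\to0$. Also $\|\zeta_j\|_1=(\sqrt{2/\pi}+o_P(1))K$. This proves the second equality, and (8) gives the upper bound in the first.

For the lower bound, apply Theorem 2 with $v=\operatorname{sign}\zeta_j$. It gives $n\ge n_0$ with $\langle\zeta_j,g_n\rangle/\|g_n\|_\infty\ge(1-\epsilon)\|\zeta_j\|_1$. Now use (9) and $g_n=\Phi_S^Tr_{n-1}$, and let $\epsilon\to0$. ∎

### B. The Threshold

**Theorem 3:** In the Gaussian model, fix $\epsilon>0$, let $K\to\infty$, and let $M^*$ be given by (1). Run SWCGP in exact arithmetic for as long as the residual is non-zero.

1) If $600\alpha^{-2}K\ln K\le M\le(1-\epsilon)M^*$, then w.h.p. it selects an atom outside $S$. This holds for every $N>K$.
2) If $M\ge(1+\epsilon)M^*$ and $\ln N=o(K)$, then w.h.p. it recovers the support and $\hat y_n\to y$.

*Proof:* In case 1, fix $j\notin S$. By Corollary 1, w.h.p. some oracle residual has $|\langle\phi_j,r_n\rangle|>\alpha\|\Phi_S^Tr_n\|_\infty$. Either the true run has already selected a wrong atom, or it has the same residual and selects one in the next iteration.

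In case 2, fix $\epsilon'>0$. Gaussian concentration and a union bound show that w.h.p. every $j\notin S$ has $\|\zeta_j\|\le2\sqrt K$ and $\|\zeta_j\|_1\le(\sqrt{2/\pi}+\epsilon')K$. For small $\epsilon'$, (9) then gives the ERC. The true run is the oracle run, and (3) applies. ∎

The new content is part 1, since part 2 only evaluates the known condition. By Fubini's theorem, part 1 also holds with probability taken over $\Phi$ alone, for all fixed signals outside a set of vanishing Gaussian measure.

### C. Restarting When Atoms Are Added

For a fixed signal and $M\ge16K$, the argument of [7] and [2, Theorem 6] bounds the probability of a wrong selection in the first $T$ iterations by

$$2TNe^{-\alpha^2M/(8K)}+e^{-M/32}.\tag{10}$$

Indeed, outside an event of probability $e^{-M/32}$ we have $\lambda_1\ge1/4$ [18], so oracle residuals satisfy $\|\Phi_S^Tr_n\|_\infty\ge\|r_n\|/(2\sqrt K)$. They are independent of the wrong columns, and a Gaussian tail bound gives (10).

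Theorem 3 shows that the dependence on $T$ cannot be dropped. It becomes harmless after a small change to the algorithm.

**Proposition 1:** Modify SWCGP by setting $\omega_n=0$ whenever $\Gamma_n\ne\Gamma_{n-1}$. Let $y$ be a fixed vector with support $S$ and let $\Phi$ be Gaussian, with $M\ge16K$. Except with the probability in (10) for $T=K^2$, the modified algorithm recovers the support and stops at $y$ within $K^2$ iterations.

*Proof:* On each selected set, the modified oracle run is the ordinary conjugate gradient method. Within $K$ steps the gradient on that set vanishes, after which the run stops or adds an atom. It therefore stops within $K^2$ iterations. The derivation of (10) is unchanged. ∎

## IV. DISCUSSION AND CONCLUSION

In the Gaussian model, two algorithms with the same cost per iteration have very different requirements for exact support recovery. The one that restarts when atoms are added needs $O(\alpha^{-2}K\ln N)$ measurements. The one that retains its direction has the threshold $2K^2/(\pi\alpha^2)$, in the range covered by Theorem 3. Appendix II shows that the retained part of the direction is very small at the last correct selection. It is nevertheless enough to prevent termination, and its smallness is what makes the region in Theorem 1 large.

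Two limits of the result should be kept in mind. First, by (10) a wrong selection is unlikely before order $e^{\alpha^2M/(8K)}/N$ iterations. Theorem 3 is therefore consistent with the theorems of [2], and with good performance when the algorithm is stopped at a practical tolerance. Second, our analysis ends at the first wrong selection. We do not determine how many wrong atoms follow, or whether $\hat y_n$ still converges to $y$ below the threshold.

## APPENDIX I
## PROOF OF THEOREM 1

### A. Notation and Prerequisites

Suppose that the $\lambda_i,\nu_i$ are distinct, so that the bands are disjoint. Let $\Sigma$ be their union and $\Omega$ its complement in the Riemann sphere. Let $G(z,p)$ be the Green function of $\Omega$ with pole $p$, and let $h_i(p)$ be the harmonic measure of $\Sigma_i$ at $p$.

A *divisor* $D$ consists of a point $\xi_j\in\mathcal G_j$ and a sign $\varepsilon_j$ for each gap. The two signs are identified when $\xi_j$ is an end of its gap, so the divisors form a torus. Put

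$$\mathcal A_i(D)=\tfrac12\sum_j\varepsilon_jh_i(\xi_j),\qquad 1\le i\le K-1.$$

We use the real Jacobi inversion theorem: *$\mathcal A$, taken modulo $1$, is a homeomorphism from the torus of divisors onto $(\mathbb R/\mathbb Z)^{K-1}$.* See [17], where the map differs by a translation and an integer change of basis.

### B. Proof Outline

Consider the following conditions.

- G1: The $\lambda_i,\nu_i$ are distinct.
- G2: For all $n\ge n_0$, each $\xi_j(g_n)$ is interior to its gap.
- G3: The numbers $h_1(\infty),\dots,h_K(\infty)$ are linearly independent over $\mathbb Q$.

Statement 1 of the theorem follows from G1, G2, Lemma 1 and (7). Statement 2 follows from interlacing and continuity. Subsection C derives statement 3 from G1–G3. Subsections D and E show that these conditions hold almost everywhere.

### C. Motion of the Gradient

Renumber the iterations so that $n_0=0$, and define

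$$a_n(z)=\langle g_n,(A-z)^{-1}g_n\rangle,\qquad f_n(z)=1+\frac2{t_n}\langle g_n,(A-z)^{-1}g_{n+1}\rangle,$$

$$w(z)=\prod_i\Big(\frac{z-\nu_i}{z-\lambda_i}\Big)^{1/2},\qquad w(\infty)=1.$$

The function $w$ is analytic and non-zero in $\Omega$. It is real on $\mathbb R\setminus\Sigma$ and has imaginary boundary values inside the bands. We have

$$f_n^2-w^2=\frac{4a_na_{n+1}}{t_n^2},\qquad f_n+f_{n-1}=2a_n\Big(\frac1{t_n}+\frac1{t_{n-1}}-\frac z{\|g_n\|^2}\Big).\tag{11}$$

The first identity comes from computing $w^2=\det(L_n-z)/\det(A-z)$ with (4). For the second, where $n\ge1$, (6) gives

$$Ag_n/\|g_n\|^2=(g_n-g_{n+1})/t_n+(g_n-g_{n-1})/t_{n-1},$$

and we take the inner product with $(A-z)^{-1}g_n$.

The finite zeros of $a_n$ are the points $\xi_j^n=\xi_j(g_n)$. By (11), $f_n=\varepsilon_j^nw$ at $\xi^n_j$ for some sign $\varepsilon_j^n$, and $f_{n-1}=-\varepsilon_j^nw$ there. This defines a divisor $D_n$. Now set

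$$m_n=\frac{t_n(f_n+w)}{2a_n}=\frac{2a_{n+1}}{t_n(f_n-w)},\qquad P_n=m_0\cdots m_{n-1}.$$

The two expressions for $m_n$ give the following facts.

- Its finite poles in $\Omega$ are the $\xi_j^n$ with $\varepsilon_j^n=1$. Its zeros are the $\xi_j^{n+1}$ with $\varepsilon_j^{n+1}=1$. All are simple.
- At infinity, $m_n(z)\sim-t_nz/\|g_n\|^2$.
- It is continuous up to each side of each band, with $|m_n|^2=a_{n+1}/a_n>0$ there, and it is real at the band ends.
- Since $w=O(|z-\lambda_i|^{-1/2})$ near $\lambda_i$, we have $m_n(\lambda_i)=\tilde g_{n+1}(i)/\tilde g_n(i)$.

In particular,

$$\tilde g_n(i)=P_n(\lambda_i)\,\tilde g_0(i).\tag{12}$$

The function $F_n=P_n^2a_0/a_n$ has modulus one on $\Sigma$. Comparing zeros and poles and using the maximum principle, we get

$$\ln|F_n(z)|=2nG(z,\infty)-\sum_j\varepsilon_j^nG(z,\xi_j^n)+\sum_j\varepsilon_j^0G(z,\xi_j^0).$$

For a real or infinite pole $p$, the flux of $G(\cdot,p)$ through the upper side of $\Sigma_i$ is $\pi h_i(p)$. By the Cauchy–Riemann equations, the argument of $P_n$ therefore changes along that side by $-\pi k_i^n$, where

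$$k_i^n=nh_i(\infty)-\mathcal A_i(D_n)+\mathcal A_i(D_0),\qquad i<K.\tag{13}$$

As $P_n$ is real and non-zero at both ends, $k_i^n$ is an integer.

We can now read off the signs of $P_n$ at the $2K$ band ends. The sign is positive at the leftmost end and equals $(-1)^n$ at the rightmost. It changes across band $i<K$ exactly when $k_i^n$ is odd. It changes across gap $j$ exactly when $\varepsilon_j^n\ne\varepsilon_j^0$.

Let $q$ be as in statement 3. The set of limit points is closed, so we may assume that each $\xi_j(q)$ is interior to its gap. Assign signs to the band ends so that the two outer ends are positive and each $\lambda_i$ has the sign of $\tilde q(i)\tilde g_0(i)$. Choose $k_i\in\{0,1\}$ and $\varepsilon_j$ that produce these signs by the rules above, and put $D=(\xi_j(q),\varepsilon_j)_j$.

The $h_i(\infty)$ sum to one. By G3 and Kronecker's theorem, there are even $n\to\infty$ along which

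$$nh_i(\infty)\to k_i+\mathcal A_i(D)-\mathcal A_i(D_0)\pmod 2,\qquad i<K.$$

By (13) and Jacobi inversion, $D_n\to D$. Since the points of $D$ are interior, eventually $\varepsilon^n_j=\varepsilon_j$, and $\mathcal A_i(D_n)\to\mathcal A_i(D)$ as real numbers. Then (13) shows that eventually $k_i^n\equiv k_i\pmod 2$. Finally, (7) and (12) give $g_n/\|g_n\|\to q$.

### D. Conditions G1 and G2

Use $(A,b)$, with $b=Ay$, as parameters. There are countably many possible selection histories $\Gamma_1\subseteq\dots\subseteq\Gamma_{n_0}=S$. Fix one with $n_0\ge2$ that occurs on a set of positive measure. With this history prescribed, $g_n$ and $d_n$ are rational functions of $(A,b)$. We may study these functions without regard to the selection inequalities.

Let $A_n$ be the block of $A$ indexed by $\Gamma_n$, and let $k=|\Gamma_n|$. We consider *pairs* $(A_n,d_n)$ and *triples* $(A_n,g_n,d_{n-1})$. Pairs lie in the space of all symmetric $k\times k$ matrices and vectors. Triples lie in the variety defined by orthogonality of the two vectors, which is irreducible for $k\ge2$. Call a family *full* if it becomes Zariski dense after all orthogonal changes of basis and all rescalings of its vectors.

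**Lemma 2:** As $(A,b)$ varies, the pairs are full for every $n$, and the triples are full whenever $\Gamma_n\ne\Gamma_1$.

*Proof:* We use induction on $n$, in four steps.

*Pairs while $\Gamma_n=\Gamma_1$.* The run is the ordinary conjugate gradient method, so $n\le k$. Take a generic pair $(X,d)$ with $X$ positive definite. Let $p$ be a polynomial whose roots are $n-1$ of the $k-1$ zeros of $\langle d,X(X-z)^{-1}d\rangle$, and put $b=p(X)^{-1}d$. By partial fractions, $\langle d,X\,X^lb\rangle=0$ for $0\le l<n-1$. Hence $d=p(X)b$ is proportional to the $n$th conjugate gradient direction.

*From pairs to triples when an index $j$ is added at step $n$.* Let $b(j)\to\infty$. Then $g_n/b(j)$ tends to the coordinate vector $e_j$, while $d_{n-1}$ is unchanged. The new rows of $A_n$ are arbitrary and the earlier pairs are full. So the closure contains every $(X,e_j,d)$ with $d$ supported on $\Gamma_{n-1}$. Every triple with non-zero vectors is equivalent to one of these.

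*From triples to pairs.* Given a generic pair $(X,d)$, choose $d^-\neq0$ with $\langle d^-,Xd\rangle=0$. Let $g$ be the component of $d$ orthogonal to $d^-$. The triple $(X,g,d^-)$ produces the direction $d$.

*From triples to triples when no index is added.* Here $k\ge3$. Indeed, the new gradient is non-zero and orthogonal to two conjugate directions. Given a generic triple $(X,g^+,d)$, put

$$g=g^+-\frac{\|g^+\|^2}{\langle g^+,Xd\rangle}Xd,\qquad d^-=d-\frac{\langle g,d\rangle}{\|g\|^2}g.$$

Then $d^-$ is non-zero and orthogonal to $g$ and $g^+$, hence also to $Xd$. One step from $(X,g,d^-)$ thus uses a direction proportional to $d$ and produces $g^+$.

In the last two steps, the update is a rational map with dense image that respects rotations and rescalings. It therefore preserves fullness. ∎

Let $\chi_L(z)=\prod_i(z-\nu_i)$. By Lemma 1, $(\chi_A,\chi_L)$ lies in the affine space $\mathcal V$ of pairs of monic polynomials of degree $K$ whose coefficients of $z^0$ and of $z^{K-1}$ agree. By (5), this pair is a rational function of the triple, invariant under rotations and rescalings. The same is true of $\prod_j(z-\xi_j(g_n))$.

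We claim that triples attain a non-empty open subset of $\mathcal V$. Fix $0<\xi_1<\dots<\xi_{K-1}$. Take any two different polynomials forming a pair in $\mathcal V$, whose roots are positive and strictly interlaced by $\xi$. After division by $\prod_j(z-\xi_j)$, they take the forms

$$z-a-\sum_j\frac{p(j)^2}{z-\xi_j}\qquad\text{and}\qquad z-a-\sum_j\frac{p'(j)^2}{z-\xi_j}.$$

With $X=\operatorname{diag}(\xi)$, equality at $z=0$ says that $\langle p,X^{-1}p\rangle=\langle p',X^{-1}p'\rangle$. Consider the triple

$$A=\begin{pmatrix}X&p\\p^T&a\end{pmatrix},\qquad g=e_K,\qquad d^-=\begin{pmatrix}X^{-1}(p-p')\\0\end{pmatrix}.$$

It has $\omega=-1/2$ and $W=I-d^-e_K^T$, so $W^TAW$ is $A$ with $p$ replaced by $p'$. This proves the claim.

Since $K\ge3$, we may take $\chi_L-\chi_A$ to be a small non-zero multiple of $z$. The roots of $\chi_A\chi_L\prod_j(z-\xi_j)$ are then distinct. By Lemma 2, the discriminant of this product at any step $n\ge n_0$ is a non-zero rational function of $(A,b)$. This proves G1 and G2 almost everywhere.

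### E. Condition G3

By the claim and Lemma 2, the rational map $(A,b)\mapsto(\chi_A,\chi_L)$ has Zariski dense image in $\mathcal V$. By the Jacobian criterion it is a submersion almost everywhere, so preimages of null sets are null. It suffices to show that, for each non-zero $m\in\mathbb Z^K$, the relation

$$\sum_im(i)h_i(\infty)=0\tag{14}$$

holds only on a null subset of $\mathcal V$. We use the distinct roots as local coordinates.

First impose only $\sum_i\ell_i=0$, where $\ell_i=\nu_i-\lambda_i$. The configurations with disjoint bands and prescribed signs of the $\ell_i$ form a convex open cell in this hyperplane. The number $h_i(\infty)$ is the equilibrium measure of $\Sigma_i$. It is real analytic on the cell, by the integral formula for the equilibrium density [19].

Suppose that (14) holds on a whole cell. Choose $i,i'$ with $\ell_i\ell_{i'}<0$. Put $\kappa_i=\kappa_{i'}=1$ and choose the other $\kappa_l\in(0,1)$ freely. Keep $\lambda$ fixed, set $|\ell_l|=e^{-R/\kappa_l}$ for $l\ne i'$, and determine $\ell_{i'}$ from the constraint. As $R\to\infty$, we have $|\ell_{i'}|\sim e^{-R}$.

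The equilibrium potential equals a constant $V$ on $\Sigma$, and on $\Sigma_l$ the other bands contribute $O(1)$ to it. Averaging against the arcsine measure of $\Sigma_l$ gives

$$h_l(\infty)\ln(4/|\ell_l|)=V+O(1).$$

Hence $h_l(\infty)\to\kappa_l/\sum_j\kappa_j$, and $\sum_lm(l)\kappa_l=0$. Varying $\kappa$ shows that $m(i)+m(i')=0$ and that all other entries of $m$ vanish. As $K\ge3$, there is a second pair of indices with opposite signs, and this forces $m=0$, a contradiction.

Thus (14) defines a null subset of the hyperplane. This subset is invariant under common translations of all roots. The hypersurface $\mathcal V$ is transversal to these translations wherever $\chi_A'(0)\ne\chi_L'(0)$, which is almost everywhere on $\mathcal V$. By Fubini's theorem, the subset meets $\mathcal V$ in a null set. ∎

## APPENDIX II
## THE LENGTH OF THE BANDS

Put $\delta=\sqrt{K/M}$. Under the assumptions of Theorem 2, $\delta\to0$, and standard Gaussian estimates [18] give w.h.p.

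$$\|A-I\|\le3\delta,\qquad \max_{i,j}|(A-I)_{ij}|\le C\sqrt{\frac{\ln K}M},\qquad K^{-2}\le|y(i)|\le2\sqrt{\ln K}\ \text{ for all } i.\tag{15}$$

We work on this event, with $K$ large. Let $y_{\min}=\min_i|y(i)|$. For $n<n_0$ we have $\|r_n\|\ge y_{\min}/2$, so (3) gives $n_0\le K^2$.

**Lemma 3:** Under the assumptions of Theorem 2, w.h.p. $n_0\ge3$, and $\sum_i|\nu_i-\lambda_i|=o_P(1)\,\delta$.

### A. Correlations of Unselected Atoms

Let $\rho_i=1/(A^{-1})_{ii}\in[1-3\delta,1+3\delta]$. We first show that w.h.p.

$$|c_n(i)-\rho_iy(i)|\le\frac\alpha4\|c_n\|_\infty\qquad\text{for all } n\le n_0,\ i\in S\setminus\Gamma_{n-1}.\tag{16}$$

Fix $i$ and let $S'=S\setminus\{i\}$. Write

$$x=\Phi_{S'}y'+y(i)\phi_i^\perp,\qquad y'=y_{S'}+y(i)\Phi_{S'}^\dagger\phi_i,$$

where $\phi_i^\perp$ is orthogonal to the span of $\Phi_{S'}$ and $\|\phi_i^\perp\|^2=\rho_i$. Let $r_n'$ be the residuals of SWCGP with dictionary $\Phi_{S'}$ and coefficients $y'$, taken as zero after termination. Until $i$ is selected, this run makes the same updates as the oracle run. Hence, for $i\notin\Gamma_{n-1}$,

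$$c_n(i)=\rho_iy(i)+\langle\phi_i,r'_{n-1}\rangle,\qquad \|c_n\|_\infty\ge\frac{\|r_{n-1}'\|}{2\sqrt K}.$$

It remains to bound the probability that $|\langle\phi_i,r_n'\rangle|>\alpha\|r_n'\|/(8\sqrt K)$ for some $n<K^2$. If $y'$ were replaced by $y_{S'}$, the residuals would be independent of $\phi_i$, and this probability would be at most

$$p_0=2K^2e^{-\alpha^2M/(128K)}=o(K^{-2}).$$

Given $\Phi_S$ and $y(i)$, the vector $y'$ is a standard Gaussian vector with a shifted mean. When $A$ and $y(i)$ satisfy their bounds in (15), the shift has norm at most $8\delta\sqrt{\ln K}\le1$. The likelihood ratio then has second moment at most $e$. By the Cauchy–Schwarz and Jensen inequalities, the probability in question is at most $\sqrt{ep_0}=o(1/K)$. A union bound over $i$ proves (16).

### B. The Remaining Coefficients

For a large constant $\beta$, the following two properties hold with probability as close to one as we wish, for all large $K$.

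- Consecutive values among the sorted $|y(i)|$ differ by a factor of at most $\beta$.
- For every $t\ge1$, at most $\beta t^2$ of the $|y(i)|$ lie in $[0,ty_{\min}]$.

To see this, note that $Ky_{\min}$ and its reciprocal are bounded in probability. The expected number of magnitudes in $[t,2t]$ is of order $Kt$ for $t\le1$, and is at least $K^{1/3}$ for $1\le t\le\sqrt{\ln K}$. A union bound over empty dyadic intervals gives the first property. Markov's inequality, summed over dyadic $t$, gives the second.

For $n<n_0$, let $Y_n=\max_{i\in S\setminus\Gamma_n}|y(i)|$. By (16), $\|c_n\|_\infty\ge Y_{n-1}/2$, and an atom first selected at step $n$ has $|y(i)|\ge\alpha Y_{n-1}/4$. As $Y_n$ is non-increasing, every $i\in\Gamma_n$ satisfies this bound.

Put $R=4\beta/\alpha$. At $n=n_0$ the bound gives $Y_{n_0-1}\le Ry_{\min}$. For $1\le n<n_0$ it gives $Y_{n-1}\le RY_n$. Indeed, either $Y_n$ is the largest magnitude, or the next larger magnitude belongs to an atom of $\Gamma_n$. Thus $Y_{n_0-l}\le R^ly_{\min}$, and

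$$|S\setminus\Gamma_{n_0-l}|\le\beta R^{2l},\qquad \|y_{S\setminus\Gamma_{n_0-l}}\|\le\sqrt\beta R^{2l}y_{\min}.\tag{17}$$

Taking $l=n_0$ shows that $n_0\ge3$ for large $K$.

### C. The Last Selection

By (2),

$$\|d_n-g_n\|\le 2\,\frac{|\langle g_n,(A-I)d_{n-1}\rangle|}{\|d_{n-1}\|}\le6\delta\|g_n\|,\tag{18}$$

and so $|\mu_n-1|\le C\delta$. Let $u_n=y-\hat y_n$. The vector $g_n$ is the restriction of $Au_{n-1}$ to $\Gamma_n$, and $u_n=u_{n-1}-\mu_nd_n$. Therefore

$$\|(u_n)_{\Gamma_n}\|\le C\delta\|u_{n-1}\|\le C\delta\big(\|(u_{n-1})_{\Gamma_{n-1}}\|+\|y_{S\setminus\Gamma_{n-1}}\|\big).$$

From here on, implied constants may depend on $\alpha$ and $\beta$. Iterating this inequality and using (17) and $\delta\to0$, we get $\|(u_n)_{\Gamma_n}\|=O(\delta)y_{\min}$ for $n=n_0-2$ and $n=n_0-1$.

The set $J=S\setminus\Gamma_{n_0-2}$ has bounded size. Both $g_{n_0-1}$ and $g_{n_0}$ have norm at least $y_{\min}/2$, and their parts outside $J$ have norm $O(\delta)y_{\min}$. By (18), the unit vectors along $g_{n_0}$ and $d_{n_0-1}$ are thus supported on $J$ up to errors $O(\delta)$. Insert this and (15) in the first inequality of (18):

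$$\frac{\|d_{n_0}-g_{n_0}\|}{\|g_{n_0}\|}=O\Big(\delta^2+\sqrt{\frac{\ln K}M}\Big)=o(\delta).$$

By (5), $W_{n_0}^TAW_{n_0}-A$ has rank at most two and norm $o(\delta)$. Lidskii's inequality [20] bounds $\sum_i|\nu_i-\lambda_i|$ by the trace norm of this matrix. This proves Lemma 3. ∎

## APPENDIX III
## PROOF OF THEOREM 2

We first construct a continuous map into the region of Theorem 1 that moves well-spread vectors very little in $\ell_2$. A fixed point argument then gives the approximation in $\ell_\infty$.

### A. A Map into the Region

Suppose that the $\lambda_i,\nu_i$ are distinct, and let $u\in\mathbb R^K$ have no zero entry. Let $\xi_j\in(\lambda_j,\lambda_{j+1})$ be the zeros of $\sum_iu(i)^2/(\lambda_i-z)$, and let $\xi_j'$ be the point of $\mathcal G_j$ nearest to $\xi_j$. Define

$$(\Pi u)(i)=u(i)\sqrt{\Theta_i},\qquad \Theta_i=\prod_j\frac{\lambda_i-\xi_j'}{\lambda_i-\xi_j}.$$

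The map $\Pi$ is continuous. By (7), it preserves the norm, and $\xi_j(\Psi\Pi u)=\xi_j'\in\mathcal G_j$.

**Lemma 4:** Let $0<\theta<1/4$ and $\eta>0$. Suppose that all but $2\theta K$ of the spacings $\lambda_{i+1}-\lambda_i$ are at least $\eta$, and that $\sum_i|\nu_i-\lambda_i|<\theta^4\eta K$. Suppose also that $\sum_iu(i)^4\le5/K$ and that at most $\theta K$ entries have $|u(i)|<\theta/\sqrt K$. Then $\|\Pi u-u\|\le C\theta^{1/4}$.

*Proof:* Call $i$ *isolated* if $\lambda_i$ is at distance at least $\eta$ from the other eigenvalues. Let $\sigma$ be a signed measure with total variation $\|\sigma\|$, and let $T>0$. Then at most $C\|\sigma\|/(T\eta)$ isolated indices satisfy

$$\sup_{z\in\mathbb R,\ |z-\lambda_i|\le\eta/4}\ \Big|\int_{|t-\lambda_i|\ge\eta/2}\frac{d\sigma(t)}{t-z}\Big|>T.\tag{19}$$

Indeed, for any $z'$ within $\eta/4$ of $\lambda_i$, the integral differs from $\int_{|t-z'|>\eta}d\sigma(t)/(t-z')$ by at most $C$ times the Hardy–Littlewood maximal function of $|\sigma|$ at $z'$. That function and the maximal Hilbert transform exceed a level $T$ on sets of length at most $C\|\sigma\|/T$ [21]. The intervals of such $z'$ are disjoint and have length $\eta/2$, which gives the count.

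If $\xi_j'\ne\xi_j$, the segment between them lies in the band containing $\xi_j$. Let $\sigma_0$ be the sum of the oriented length measures of these segments. Then

$$\ln\Theta_i=\int\frac{d\sigma_0(t)}{t-\lambda_i},\qquad \|\sigma_0\|<\theta^4\eta K.$$

All but $C\theta K$ indices $i$ have the following properties.

1) The index $i$ is isolated, and $|u(i)|\ge\theta/\sqrt K$.
2) The band $\Sigma_i$ and its neighbours have length less than $\theta^3\eta$.
3) Inequality (19) fails for $T=1/(\theta\eta K)$ and the measure with masses $u(l)^2$ at $\lambda_l$.
4) Inequality (19) fails for $T=\theta^3$ and $\sigma_0$.

For such an index and $z\in\Sigma_i$, properties 1 and 2 give $u(i)^2/|\lambda_i-z|>1/(\theta\eta K)$. By property 3 the other terms cannot cancel this one, so no $\xi_j$ lies in $\Sigma_i$. Hence $\sigma_0$ vanishes within distance $\eta/2$ of $\lambda_i$, and property 4 gives $|\ln\Theta_i|\le\theta^3$.

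By the Cauchy–Schwarz inequality, the sum of $u(i)^2$ over the other indices is at most $C\sqrt\theta$. Since $\Pi$ preserves the norm,

$$\|\Pi u-u\|^2=2\sum_iu(i)^2\big(1-\sqrt{\Theta_i}\big)\le C\sqrt\theta.\qquad∎$$

### B. Random Matrix Facts

The pair $(A,y)$ has a density, so by Lemma 3 the conclusions of Theorem 1 hold w.h.p. Choose the signs of the eigenvectors at random, so that $\Psi$ is uniformly distributed on the orthogonal group. Fix a small $\theta>0$ and put $\eta=\theta^2\delta/K$.

*Spacings.* We use an observation from [22]. Let $A'$ be $A$ without its last row and column, with ordered eigenpairs $(\lambda_i',\psi_i')$. Let $p$ be the last column of $A$ without its last entry. Interlacing and the eigenvalue equation for $A$ give

$$\lambda_{i+1}-\lambda_i\ge\lambda_i'-\lambda_i\ge|\langle p,\psi_i'\rangle|\,|\Psi_{Ki}|.$$

Given the first $K-1$ columns of $\Phi_S$, the numbers $\langle p,\psi_i'\rangle$ are independent and distributed as $\mathcal N(0,\lambda_i'/M)$. The last row of $\Psi$ is uniform on the sphere. So w.h.p. the two factors exceed $\theta/\sqrt M$ and $\theta/\sqrt K$ for all but $2\theta K$ indices. Together with Lemma 3, this shows that the hypotheses of Lemma 4 on $\lambda$ and $\nu$ hold w.h.p.

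*Splitting.* There is an absolute constant $\gamma\in(0,1)$ such that w.h.p. every sub-matrix of $\Psi$ with at most $\gamma K$ rows and columns has norm at most $1/2$. This follows from concentration on the sphere and a union bound over supports and nets [23]. It has the following consequence. If $|Z|\le\gamma K/2$, every $e\in\mathbb R^K$ can be written as

$$e=a+\Psi b,\qquad b_Z=0,\qquad \|a\|_\infty,\ \|b\|_\infty\le C\|e\|/\sqrt K.\tag{20}$$

The proof is the truncation argument of Lyubarskii and Vershynin [23]. Put all but the $\lfloor\gamma K\rfloor$ largest entries of $e$ into $a$, and expand the rest in the eigenvector basis. Put into $b$ the coefficients that are neither in $Z$ nor among the $\lfloor\gamma K/2\rfloor$ largest. The remainder has norm at most $\|e\|/2$. Repeat with the remainder and sum the geometric series.

*The target.* The vector $u_0=\Psi^Tv/\sqrt K$ is uniform on the sphere. Let

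$$Z=\{i:|u_0(i)|\le\gamma/(5\sqrt K)\}\cup\{1,K\},\qquad \mathcal B=\{b:b_Z=0,\ \|b\|_\infty\le\gamma/(10\sqrt K)\}.$$

With high probability, $|Z|\le\gamma K/2$, $\sum_iu_0(i)^4\le3.1/K$, $\|u_0\|_\infty\le\theta$, and at most $\theta K$ entries of $u_0$ are smaller than $\theta/\sqrt K$ in modulus. For $\theta<\gamma/10$, every $u\in u_0+\mathcal B$ then has no zero entry and satisfies the hypotheses of Lemma 4.

### C. The Fixed Point

Let $\Pi'u$ be $\Pi u$ with the signs of its first and last entries replaced by those of $\tilde g_{n_0}$. The map $\Pi'$ is continuous on $u_0+\mathcal B$, and Lemma 4 gives $\|\Pi'u-u\|\le C\theta^{1/4}$ there. By Theorem 1, the direction of $\Psi\Pi'u$ is a limit point of $g_n/\|g_n\|$.

For $b\in\mathcal B$ and a large absolute constant $C_1$, consider the set

$$\mathcal F(b)=\Big\{b'\in\mathcal B:\ \big\|\Psi\big(\Pi'(u_0+b)-u_0-b+b'\big)\big\|_\infty\le C_1\theta^{1/4}/\sqrt K\Big\}.$$

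Apply (20) to $e=\Psi(\Pi'(u_0+b)-u_0-b)$. This shows that $\mathcal F(b)$ is non-empty once $\theta$ is small enough. The sets $\mathcal F(b)$ are convex, the graph of $\mathcal F$ is closed, and $\mathcal B$ is compact and convex. Kakutani's theorem gives $b\in\mathcal F(b)$.

The vector $q=\sqrt K\,\Psi\Pi'(u_0+b)$ then satisfies $\|q-v\|_\infty\le C_1\theta^{1/4}$. Hence $q/\|q\|_\infty$ lies within $2C_1\theta^{1/4}$ of $v$ in $\ell_\infty$, and it is a limit point of $g_n/\|g_n\|_\infty$. Choosing $\theta$ with $2C_1\theta^{1/4}<\epsilon$ completes the proof. ∎
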